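# Variable Selection of Single-Index Quantile Regression in the Tails: the Oracle Property and Its Critical Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study SCAD variable selection in single-index quantile regression when the level $\tau$ may tend to zero and the dimension may exceed the sample size. Let $N=n\tau\to\infty$, let $\sigma=N^\omega$ be the local scale of the errors at level $\tau$, and let the link have $\alpha\ge2$ bounded derivatives. We assume bounded covariates, a regular and well identified index, and a conditional error density that is Lipschitz on the scale $\sigma$. If $-(2\alpha-1)/4<\omega<1/2$, a two-stage SCAD estimator tuned with $\sigma$ has the oracle property, provided that the sparsity and the logarithms of the dimension and of the size of the link grow at most as a small power of $N$. Both exponents are sharp for this class. Below the lower one, no estimator attains the oracle rate uniformly, even with three covariates. Above the upper one, no estimator is uniformly consistent. For $\alpha=2$ and $\sigma\asymp\tau$, the critical level is $\tau=n^{-3/7}$.

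**Keywords:** Single-index model, extremal quantile regression, SCAD, oracle property, minimax lower bound.

**AMS Subject Classification:** 62G05, 62G32.

## §1. Introduction

Quantile regression is often used to find the covariates that drive unusually small or large responses. Few observations are informative about such responses, so dimension reduction and variable selection are especially useful. Single-index quantile regression (SIQR) assumes that

$$Y=m_0(X^{\mathsf T}\beta_0)+\epsilon,\qquad \mathsf P(\epsilon\le0\mid X)=\tau, \tag{1.1}$$

where the link $m_0$ and the unit vector $\beta_0\in R^p$ are unknown.

Wu, Yu and Yu (2010) estimated this model by minimizing an average of local check losses. Lu, Li and Hu (2015) added the SCAD penalty of Fan and Li (2001). Their main result, Theorem 3.2, states that for fixed $p$ and $\tau$ a local minimizer is sparse and asymptotically normal. Ma and He (2016) developed profile inference, and Christou and Akritas (2018) studied selection under heteroscedasticity. Oracle properties in ultra-high dimension were obtained by Zhong, Zhu, Li and Cui (2016) through a linear quantile fit, and by Zhang, Lian and Yu (2020) through splines. All these results keep $\tau$ fixed.

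For the linear model, Chernozhukov (2005) proved under tail regularity conditions that regression quantiles remain asymptotically normal when $\tau\to0$ and $n\tau\to\infty$. Xu, Wang and Li (2022) estimated extreme quantiles in a single-index model whose index is common to a range of levels, so that it can be estimated at a fixed level. We know of no oracle theorem for (1.1) when the model holds only at a level tending to zero.

This paper proves such a theorem and determines the exponent at which it stops being possible.

1. The oracle property, with the usual sandwich covariance, holds throughout the range (2.2) below. This range includes fixed levels, levels tending to zero, and dimensions exponential in a small power of $n\tau$.
2. The condition $n\tau\to\infty$ is not enough when the link is unknown. For short-tailed errors there is a critical level beyond which no procedure has the oracle rate, or selects consistently at the oracle signal strength, uniformly over the model class.

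Both results concern bounded covariates, an identified index with a density, and possibly heteroscedastic errors whose density is Lipschitz on its local scale. These assumptions are not literally those of Lu, Li and Hu (2015). Our estimator also differs from theirs: it splits the sample and refits the local polynomials in the penalized step. It uses the order of the local error scale and bounds on the link and the sparsity. We make no claim about its computing time.

Section 2 constructs the average loss. Section 3 states the oracle property and its converse, and Section 4 gives examples. The full assumptions and the proofs are in the Appendix.

## §2. The Minimized Average Loss Estimation

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, whose law may depend on $n$. Replacing $Y$ by $-Y$ if necessary, assume $\tau\le1/2$. Put

$$N=n\tau,\quad U=X^{\mathsf T}\beta_0,\quad A=\{j:\beta_{0,j}\ne0\},\quad s=|A|\le\bar s\le p,\quad \rho_\tau(v)=v\{\tau-I(v<0)\}.$$

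A vector is $k$-sparse if it has at most $k$ nonzero entries. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L_2$ norm under the law of $X$.

The local scale $\sigma=\sigma_n$ is a length such that the conditional density of $\epsilon$ has order $\tau/\sigma$ on $[-\sigma,\sigma]$; see A2. At a fixed level it is a constant. For a fixed integer $\alpha\ge2$, a constant $L$ and a sequence $B=B_n\ge1$, the link belongs to

$$\mathcal G=\{g\in C^\alpha(R):\ |g(0)|\le B,\ \|g^{(j)}\|_\infty\le L\ \text{ for }1\le j\le\alpha\}.$$

Define

$$h=(\sigma^2/N)^{1/(2\alpha+1)},\qquad K=\lceil1/h\rceil,\qquad d=\bar s\log(pNB). \tag{2.1}$$

Our growth condition is

$$N\to\infty,\qquad d^3h\to0,\qquad d^7/(Nh^2)\to0. \tag{2.2}$$

If $\sigma=N^\omega$ with $-(2\alpha-1)/4<\omega<1/2$, it holds whenever $d$ is at most a sufficiently small power of $N$. We have not optimized the powers of $d$.

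**The initial estimate.** We use the first $n_0=\lceil n/\log N\rceil$ observations and compare candidates in pairs, in the manner of Baraud, Birgé and Sart (2017). Take a minimal $h^\alpha$-net of $\mathcal G$ for the uniform norm on $[-L,L]$, and a minimal $h^\alpha$-net of the $\bar s$-sparse unit vectors for the $\ell_1$ norm. Let $\mathcal F$ consist of the functions $g(x^{\mathsf T}\beta)$ formed from these nets. With $[t]=\max\{-1,\min(t,1)\}$, set

$$\Lambda(F,F')=\sum_{i\le n_0}\Big[\frac{F(X_i)-F'(X_i)}{\sigma}\Big]\Big\{I\Big(Y_i\le\frac{F(X_i)+F'(X_i)}2\Big)-\tau\Big\}.$$

Let $\widetilde F(x)=\widetilde g(x^{\mathsf T}\widetilde\beta)$ minimize $\max_{F'\in\mathcal F}\Lambda(F,F')$ over $F\in\mathcal F$, and put $\widetilde U=X^{\mathsf T}\widetilde\beta$. The pairs $(m_0,\beta_0)$ and $(m_0(-\,\cdot),-\beta_0)$ describe the same model. We always use the one with $\widetilde\beta^{\mathsf T}\beta_0\ge0$.

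**Lemma 2.1** Under A1–A4 in the Appendix and (2.2), with probability tending to one,

$$\|\widetilde\beta-\beta_0\|\le C\sqrt d\,h^\alpha,\qquad \|\widetilde g'(\widetilde U)-m_0'(U)\|_2\le C\sqrt d\,h^{\alpha-1}.$$

**The average loss.** Divide $\mathcal J=[\min_{i\le n_0}\widetilde U_i,\max_{i\le n_0}\widetilde U_i]$ into $K$ equal bins. Let $\mathcal P$ be the space of functions that vanish outside $\mathcal J$ and are polynomials of degree less than $\alpha$ on each bin. Put $Z=\widetilde g'(\widetilde U)X\,I(\widetilde U\in\mathcal J)$, $n_1=n-n_0$, and

$$\Phi_n(\beta)=\frac{\sigma}{n_1\tau}\min_{G\in\mathcal P}\sum_{i>n_0}\rho_\tau\{Y_i-G(\widetilde U_i)-Z_i^{\mathsf T}(\beta-\widetilde\beta)\}. \tag{2.3}$$

The function $\Phi_n$ is convex.

## §3. The Variable Selection of SIQR

### 3.1 The SCAD Selection

Let $p_\lambda$ be the SCAD penalty with a fixed parameter $a>2$. It is nondecreasing on $[0,\infty)$, equals $\lambda t$ for $t\le\lambda$, and equals $(a+1)\lambda^2/2$ for $t\ge a\lambda$. Let $\check\beta$ be any global minimizer of

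$$\Phi_n(\beta)+\sum_{j=1}^pp_\lambda(|\beta_j|) \tag{3.1}$$

over the $\bar s$-sparse vectors with $\widetilde\beta^{\mathsf T}\beta=1$ and $\|\beta-\widetilde\beta\|\le dh^\alpha$. The estimator is $\widehat\beta=\check\beta/\|\check\beta\|$.

For a sufficiently large constant $M$, depending only on $a$, $\alpha$ and the constants in A1–A4, we require

$$\lambda\ge M\sigma\sqrt{\frac{\log p}{N}},\qquad \frac{\lambda\sqrt N}{\sigma}\to\infty,\qquad \min_{j\in A}|\beta_{0,j}|\ge M\lambda. \tag{3.2}$$

**Theorem 3.1 (Consistency)** Under A1–A4, (2.2) and (3.2), we have $\|\widehat\beta-\beta_0\|=O_p(\sigma\sqrt{s/N})$.

Let $f_\epsilon(0|X)$ be the conditional error density at zero, and define

$$\mu(U)=\frac{\mathsf E\{f_\epsilon(0|X)X\mid U\}}{\mathsf E\{f_\epsilon(0|X)\mid U\}},\qquad W_0=m_0'(U)\{X-\mu(U)\},$$

$$\Sigma=\mathsf E(W_0W_0^{\mathsf T}),\qquad \Delta=\mathsf E\{f_\epsilon(0|X)W_0W_0^{\mathsf T}\}.$$

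The subscript $A$ denotes restriction to the coordinates in $A$. Since $\Delta\beta_0=0$, we use the Moore–Penrose inverse $\Delta_A^+$.

**Theorem 3.2 (Oracle)** Under A1–A4, (2.2) and (3.2), the following hold.

(a) Sparsity: $\mathsf P(\{j:\widehat\beta_j\neq0\}=A)\to1$.

(b) Asymptotic normality: for any sequence of unit vectors $\ell$ supported on $A$ and orthogonal to $\beta_0$,

$$\frac{\sqrt n\,\ell^{\mathsf T}(\widehat\beta-\beta_0)}{\{\tau(1-\tau)\,\ell_A^{\mathsf T}\Delta_A^+\Sigma_A\Delta_A^+\ell_A\}^{1/2}}\xrightarrow{w}\mathrm N(0,1).$$

For a fixed model, (2.2) is automatic, and (3.2) holds if $\lambda\to0$ and $\sqrt n\lambda\to\infty$. If also $f_\epsilon(0|X)$ depends only on $U$, then $\mu(U)=\mathsf E(X|U)$. The conclusion is then that of Lu, Li and Hu (2015), with their inverse read as a generalized inverse.

### 3.2 The Limit of the Oracle Property

Take $p=\bar s=3$ and let $X$ be uniform on the unit sphere. Let $\mathcal M_n(\beta)$ be the class of models with index vector $\beta$ that satisfy A1–A4 for the given $(\tau,\sigma)$, with $L=2$, $B=1$, a fixed small $c$ and a fixed large $C$.

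**Theorem 3.3 (Sharpness)** Suppose that $N\to\infty$.

(a) Let $\sigma\le N^{-(2\alpha-1)/4-16\alpha k}$ for a fixed $k\in(0,1/32]$. Let $\beta_0,\beta_1$ be unit vectors with $\|\beta_1-\beta_0\|\le\sigma N^{-1/2+k}$. Then every sequence of tests $\phi_n$ satisfies

$$\liminf_{n\to\infty}\Big\{\sup_{\mathcal M_n(\beta_0)}\mathsf E\phi_n+\sup_{\mathcal M_n(\beta_1)}\mathsf E(1-\phi_n)\Big\}\ge1.$$

(b) If $\liminf\sigma^2/N>0$, no estimator of the index direction is uniformly consistent over $\bigcup_\beta\mathcal M_n(\beta)$.

Part (a) applies to $\sigma=N^\omega$ for every $\omega<-(2\alpha-1)/4$. Taking $\beta_0$ and $\beta_1$ with the same support shows that the oracle rate $\sigma/\sqrt N$ is unattainable uniformly, even when $A$ is known. Taking $\beta_0=(1,0,0)^{\mathsf T}$ and $\beta_1$ supported on $\{1,2\}$ shows that uniformly consistent selection fails at a signal strength of order $N^k\sigma/\sqrt N$. Thus both parts of Theorem 3.2 break down at the same exponent.

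## §4. Examples

Suppose that $Y=m(U)+\varepsilon$, where $\varepsilon$ is independent of $X$ and has distribution function $F_\varepsilon$ and density $f_\varepsilon$. Then (1.1) holds with $m_0=m+F_\varepsilon^{-1}(\tau)$. If $F_\varepsilon|f_\varepsilon'|/f_\varepsilon^2$ is bounded in the lower tail, then $F_\varepsilon/f_\varepsilon$ is Lipschitz there. It follows that A2 holds with $\sigma$ equal to a small constant times $\tau/f_\varepsilon(F_\varepsilon^{-1}(\tau))$.

Take $\alpha=2$ and $\tau=n^{-\vartheta}$ with $\vartheta>0$. Suppose that A1, A3 and A4 hold and that $d$ is at most a sufficiently small power of $n$. Theorem 3.2 then applies in the following ranges.

| Error law | Order of $\sigma$ | Range |
|---|---|---|
| $F_\varepsilon(y)=y^\gamma$ on $[0,1]$ | $\tau^{1/\gamma}$ | $\vartheta<3\gamma/(3\gamma+4)$ |
| Uniform | $\tau$ | $\vartheta<3/7$ |
| $\chi^2(3)$ | $\tau^{2/3}$ | $\vartheta<9/17$ |
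| Normal | $\{\log(1/\tau)\}^{-1/2}$ | $\vartheta<1$ |
| $\mathrm t(\nu)$ | $\tau^{-1/\nu}$ | $\vartheta<\nu/(\nu+2)$ |
| Cauchy | $\tau^{-1}$ | $\vartheta<1/3$ |

The same ranges hold for all heteroscedastic errors satisfying the assumptions with these scales. By Theorem 3.3, none of the endpoints below $1$ can be increased for those classes. The lower bound uses errors that depend on $X$, so it does not settle the smaller model with independent errors. We also leave open the boundary case $\omega=-(2\alpha-1)/4$.

## Appendix

The constants $c,C>0$ do not depend on $n$. In the proofs they may change from line to line.

**A1** We have $\max_j|X_j|\le C$, and $\mathsf E(v^{\mathsf T}X)^2\le C$ for every $2\bar s$-sparse unit vector $v$. The support of $U$ is an interval $\mathcal U\subset[-L,L]$, on which its density lies between $c$ and $C$.

**A2** Put $e=\epsilon/\sigma$. For $|t|\le1$,

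$$\mathsf P(e\le t\mid X=x)=\tau+\tau\int_0^tf(y|x)\,\mathrm dy,$$

where $c\le f(y|x)\le C$ and $|f(y|x)-f(y'|x)|\le C|y-y'|$.

**A3** The link $m_0$ belongs to $\mathcal G$, and each coordinate of $\mu$ is $C$-Lipschitz on $\mathcal U$.

**A4** For every $2\bar s$-sparse unit vector $v\perp\beta_0$, we have $v^{\mathsf T}\Sigma v\ge c$. For every $g\in\mathcal G$ and every $\bar s$-sparse unit vector $\beta$,

$$\|g(X^{\mathsf T}\beta)-m_0(U)\|_2\ge c\min_\pm\|\beta\pm\beta_0\|.$$

A2 requires no moments and places no restriction on the errors outside $[-\sigma,\sigma]$. A4 is a quantitative form of identifiability.

Write $f=f(0|X)$, so that $f_\epsilon(0|X)=\tau f/\sigma$. Put $T=Nh$ and $r=T^{-1/2}$. By (2.1) and (2.2),

$$\sigma r=h^\alpha,\qquad \sigma/\sqrt N=h^{\alpha+1/2},\qquad d^{10}/T\to0,\qquad d\ge\log N\to\infty. \tag{5.1}$$

We use Bernstein's inequality in the following form. A sum of independent centered variables bounded by $b$, with total variance $v$, exceeds $C(\sqrt{vx}+bx)$ in absolute value with probability at most $2\exp(-x)$.

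**Proof of Lemma 2.1** A bounded $C^\alpha$ ball on a compact interval has uniform metric entropy $O(\delta^{-1/\alpha})$ at radius $\delta$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence $\log|\mathcal F|\le C(K+d)\le CK$. Moreover, some $F^\circ\in\mathcal F$ has $|z^\circ|\le Cr$, where $z^\circ=\{F^\circ(X)-m_0(U)\}/\sigma$.

Put $\varphi_F=[(F-F^\circ)/\sigma]$. By monotonicity of the indicator, a summand of $\Lambda(F,F^\circ)$ is at least

$$\varphi_F\{I(e\le z^\circ+\varphi_F/2)-\tau\}.$$

This variable is bounded by one. By A2, its mean is at least $\tau(c\|\varphi_F\|_2^2-Cr^2)$ and its second moment is at most $C\tau\|\varphi_F\|_2^2$. Since $Nr^2\le K$, Bernstein's inequality and a union bound give, with probability tending to one,

$$\Lambda(F,F^\circ)\ge cn_0\tau\|\varphi_F\|_2^2-CK\qquad\text{for all }F\in\mathcal F.$$

As $\Lambda$ is antisymmetric, $\max_F\Lambda(F^\circ,F)\le CK$. The definition of $\widetilde F$ now gives $\Lambda(\widetilde F,F^\circ)\le CK$. With $\mathcal E=\widetilde F(X)-m_0(U)$, we obtain

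$$\mathsf E\min(\mathcal E^2/\sigma^2,1)\le Cdr^2=o(h). \tag{5.2}$$

We next remove the truncation. Let $\delta=\|\widetilde\beta-\beta_0\|$, so that $|(\widetilde g-m_0)(U)-\mathcal E|\le C\sqrt d\,\delta$. By (5.2) and A1, we have $|\widetilde g-m_0|\le\sigma+C\sqrt d\,\delta$ on $\mathcal U$, except on a set of length $o(h)$.

Divide $\mathcal U$ into $K$ equal intervals. On each, $\widetilde g-m_0$ is within $Ch^\alpha$ of its Taylor polynomial of degree $\alpha-1$. A polynomial of fixed degree that is bounded by $b$ on a subset of half the length of an interval is bounded by $Cb$ on the whole interval. Therefore $|\mathcal E|\le C(\sigma+\sqrt d\,\delta)$. By A4 and (5.2),

$$c\delta^2\le\|\mathcal E\|_2^2\le Cdr^2(\sigma^2+d\delta^2).$$

Since $d^2r^2\to0$, both $\delta$ and $\|\mathcal E\|_2$ are at most $C\sqrt d\,h^\alpha$. By A1, so is $\|(\widetilde g-m_0)(U)\|_2$.

On an interval of length of order $h$, differentiation increases the $L_2$ norm of a polynomial of fixed degree by at most a factor $C/h$. The derivatives of the Taylor remainders are $O(h^{\alpha-1})$. Thus $\|(\widetilde g'-m_0')(U)\|_2\le C\sqrt d\,h^{\alpha-1}$. Finally, $\|\widetilde g'(\widetilde U)-\widetilde g'(U)\|_2\le C\delta$. □

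Until the proof of Theorem 3.3, we condition on the first sample. We assume that the bounds of Lemma 2.1 hold and that its index values $U_i$ come within $h$ of both ends of $\mathcal U$. This event has probability tending to one, and all bounds below are uniform on it. We have

$$|\widetilde U-U|\le Cdh^\alpha=o(h),\qquad \mathsf P(\widetilde U\notin\mathcal J)\le Ch. \tag{5.3}$$

The middle half of each bin lies in $\mathcal U$. By A1 and (5.3), each bin therefore has probability of order $h$, and every polynomial $P$ of degree less than $\alpha$ satisfies

$$\mathsf E\{P(\widetilde U)^2\mid\widetilde U\in\text{bin}\}\ge c\sup_{\text{bin}}P^2. \tag{5.4}$$

Let $\Pi$ be the projection on $\{G(\widetilde U):G\in\mathcal P\}$ for the inner product $\mathsf E(f\xi\xi')$. It acts separately on each bin. Put

$$W=Z-\Pi Z,\qquad H=\mathsf E(fWW^{\mathsf T}),\qquad \beta^*=\beta_0/(\widetilde\beta^{\mathsf T}\beta_0).$$

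Let $G^*\in\mathcal P$ consist of the Taylor polynomials of $m_0$ at the bin centers. Define the approximation error

$$\zeta=\{m_0(U)-G^*(\widetilde U)-Z^{\mathsf T}(\beta^*-\widetilde\beta)\}I(\widetilde U\in\mathcal J).$$

Below, $S$ ranges over the sets with $A\subset S$ and $|S|\le2\bar s$. Let $\mathcal V_S$ be the space of vectors supported on $S$ and orthogonal to $\widetilde\beta$.

**Lemma 5.1 (Approximation)** We have $|\zeta|\le Cdh^\alpha$. Uniformly over $2\bar s$-sparse unit vectors $v$,

$$|v^{\mathsf T}W|\le C\sqrt d,\quad \|v^{\mathsf T}(W-W_0)\|_2\to0,\quad v^{\mathsf T}Hv\le C,\quad \mathsf E(f\,v^{\mathsf T}W\zeta)=o(\sigma/\sqrt N).$$

There is a constant $\kappa>0$ such that $v^{\mathsf T}Hv\ge\kappa\|v\|^2$ on every $\mathcal V_S$.

**Proof** By (5.4), $\Pi$ is bounded for the uniform norm. This gives $|v^{\mathsf T}W|\le C\sqrt d$.

We have $\mathsf E(fW_0\mid U)=0$, and $U$ has a bounded density. Hence, for a function $\psi$ of total variation $\mathrm{TV}(\psi)$, (5.3) gives

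$$|\mathsf E\{f\,v^{\mathsf T}W_0\,\psi(\widetilde U)\}|\le C\sqrt d\,\mathsf E|\psi(\widetilde U)-\psi(U)|\le Cd^{3/2}h^\alpha\,\mathrm{TV}(\psi). \tag{5.5}$$

For $G\in\mathcal P$, (5.4) gives $\mathrm{TV}(G)\le Ch^{-1}\|G(\widetilde U)\|_2$. Thus $\|\Pi(v^{\mathsf T}W_0)\|_2\le Cd^{3/2}h$.

On $\{\widetilde U\in\mathcal J\}$,

$$v^{\mathsf T}Z=v^{\mathsf T}W_0+m_0'(U)v^{\mathsf T}\mu(U)+\{\widetilde g'(\widetilde U)-m_0'(U)\}v^{\mathsf T}X.$$

By A3, the second term is within $C\sqrt d\,h$ of a constant on each bin. By Lemma 2.1, the third has $L_2$ norm at most $Cdh$. Therefore

$$\|v^{\mathsf T}W-v^{\mathsf T}W_0I(\widetilde U\in\mathcal J)\|_2\le Cd^{3/2}h. \tag{5.6}$$

Removing the indicator costs at most $C\sqrt{dh}$, so $\|v^{\mathsf T}(W-W_0)\|_2\to0$. The upper bound on $H$ follows from A1. For the lower bound, apply A4 to $v-(v^{\mathsf T}\beta_0)\beta_0$, using $\beta_0^{\mathsf T}W_0=0$ and $|v^{\mathsf T}\beta_0|\le\|v\|\|\widetilde\beta-\beta_0\|$.

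Write $\zeta=\psi(\widetilde U)+\zeta_1$, where $\psi=m_0-G^*$ on $\mathcal J$ and $\psi=0$ elsewhere. Then $|\psi|\le Ch^\alpha$ and $\mathrm{TV}(\psi)\le Ch^{\alpha-1}$. Taylor's formula gives

$$|\zeta_1|\le|\widetilde g'(\widetilde U)-m_0'(U)||\widetilde U-U|+C|\widetilde U-U|^2+C\|\widetilde\beta-\beta_0\|^2.$$

Hence $|\zeta|\le Cdh^\alpha$ and $\|\zeta_1\|_2\le Cd^{3/2}h^{\alpha+1}$. Together with (5.5) and (5.6), this yields

$$|\mathsf E(f\,v^{\mathsf T}W\zeta)|\le Cd^{3/2}h^{\alpha+1}=o(h^{\alpha+1/2}).\qquad\square$$

Call numbers $I_i$ *admissible* for a function $D$ if $I\{e_i<D(X_i)\}\le I_i\le I\{e_i\le D(X_i)\}$. Polynomials below have degree less than $\alpha$, and their uniform norm is taken on the bin in question.

**Lemma 5.2 (One bin)** Take $n'$ independent observations from the law conditional on one bin, where $n'\tau\asymp T$, and let $\mathsf E'$ be the corresponding expectation. Fix functions $z,w$ of $X$ with $|z|\le Cd^{3/2}r$ and $|w|\le1$. Put $r_1=C_0d^{3/2}r$, with $C_0$ a sufficiently large constant. For any fixed $C_1$ and all large $n$, the following hold with probability at least $1-\exp(-C_1d)$.

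(i) For all $P$ with $\|P\|_\infty\le r_1$ and all $I_i$ admissible for $D=z+P(\widetilde U)$,

$$\Big|\sum_iw_i\{I_i-I(e_i\le0)\}-n'\tau\,\mathsf E'(fwD)\Big|\le Cd^{5/4}T^{1/4}.$$

(ii) Every minimizer of $\sum_i\rho_\tau\{e_i-z_i-P(\widetilde U_i)\}$ satisfies $\|P\|_\infty<r_1$.

**Proof** Take a $1/N$-net of the polynomials in (i), of size at most $(CN)^\alpha$. At a net point $D^\circ$, the variable $w\{I(e\le D^\circ)-I(e\le0)\}$ has mean $\tau\mathsf E'(fwD^\circ)+O(\tau r_1^2)$ and variance at most $C\tau r_1$. Passing from $D^\circ$ to admissible values for a neighboring $D$ changes the sum by at most $\#\{i:|e_i-D_i^\circ|\le1/N\}$. This count has bounded mean.

Bernstein's inequality and a union bound show that the error in (i) is at most $C(\sqrt{Tr_1d}+d+Tr_1^2)$. By (5.1), this is at most $Cd^{5/4}T^{1/4}$.

For (ii), apply (i) with $w$ equal to each of the $\alpha$ monomials rescaled to the bin. For these functions, Bernstein's inequality also gives $|\sum_iw_i\{I(e_i\le0)-\tau\}|\le C\sqrt{Td}$. By linearity and (5.4), if $\|P\|_\infty=r_1$, then all admissible values satisfy

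$$\sum_i\frac{P(\widetilde U_i)}{r_1}(I_i-\tau)\ge T(cr_1-Cd^{3/2}r)-C\sqrt{Td}-Cd^{5/4}T^{1/4}>0.$$

Thus the convex loss has a positive left derivative along every ray from zero at the point where the ray reaches norm $r_1$. This proves (ii). □

Define

$$V_n=\frac{\sigma}{n_1\tau}\sum_{i>n_0}W_i\{\tau-I(e_i\le0)\},\qquad Q(\beta)=\tfrac12(\beta-\beta^*)^{\mathsf T}H(\beta-\beta^*)-V_n^{\mathsf T}(\beta-\beta^*).$$

Summing the bounds of Lemma 5.2 over the bins would lose too much. We instead control the mean and the fluctuation of the remainders separately, as Galvao, Gu and Volgushev (2020) did for panel quantile regression.

**Lemma 5.3 (Quadratic expansion)** There is a sequence $\eta_n=o(\sigma/\sqrt N)$ such that, with probability tending to one, $\Phi_n-Q$ is $\eta_n$-Lipschitz on each set $\{\beta\in\beta^*+\mathcal V_S:\|\beta-\beta^*\|\le2dh^\alpha\}$.

**Proof** *Step 1: a subgradient.* Condition also on the bin membership of the second sample. Let $n_j$ be the count and $p_j$ the probability of bin $j$, and let $\mathsf E_j$ denote expectation given that bin. By Bernstein's inequality, we may assume

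$$\max_j|n_j/(n_1p_j)-1|\le C\sqrt d\,r. \tag{5.7}$$

The samples in different bins are now independent.

Fix $S$, a unit vector $v\in\mathcal V_S$, and $\beta\in\beta^*+\mathcal V_S$ with $\|\beta-\beta^*\|\le3dh^\alpha$. Put

$$z=\{Z^{\mathsf T}(\beta-\beta^*)-\zeta\}/\sigma,\qquad w=v^{\mathsf T}W/(C\sqrt d).$$

By Lemma 5.1, these functions meet the conditions of Lemma 5.2. Within a bin, the residual in (2.3) is $\sigma\{e-z-P(\widetilde U)\}$, where $P=(G-G^*)/\sigma$.

In each bin choose a minimizer $\widehat P$, and put $\widehat D=z+\widehat P(\widetilde U)$. By optimality, there are admissible values $I_i$ such that $\sum_iP(\widetilde U_i)(I_i-\tau)=0$ on that bin for every polynomial $P$. We make these choices measurably, using only the data in the bin. The vector $\Gamma=\sigma(n_1\tau)^{-1}\sum_iZ_i(I_i-\tau)$ is a subgradient of $\Phi_n$ at $\beta$, and the same orthogonality gives

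$$\Gamma=\frac{\sigma}{n_1\tau}\sum_iW_i(I_i-\tau).$$

Set

$$R_j=\sum_{i\in\text{bin }j}w_i\{I_i-I(e_i\le0)\}-n_j\tau\,\mathsf E_j(fwz).$$

Since $\mathsf E_j\{fwP(\widetilde U)\}=0$ for every $P$, Lemma 5.2 gives $|R_j|\le Cd^{5/4}T^{1/4}$, except with probability $\exp(-C_1d)$. Also $\sum_{i\in\text{bin }j}I_i=n_j\tau$, so $\mathsf ER_j^2\le CT^2$.

*Step 2: the mean of $R_j$.* Let $D^{-i}$ be a fit computed without observation $i$. If $e_i<\widehat D(X_i)$, then $D^{-i}(X_i)\ge\widehat D(X_i)$. Otherwise, a small move from $\widehat D$ toward $D^{-i}$ would strictly reduce the loss of observation $i$ and, by convexity, would not increase the total loss of the others. Similarly, $e_i>\widehat D(X_i)$ implies $D^{-i}(X_i)\le\widehat D(X_i)$.

Truncate $D^{-i}$ to $[-2r_1,2r_1]$, and let $I_i^-$ indicate that $e_i$ is at most the truncated value at $X_i$. On the event in Lemma 5.2(ii), we have $I_i=I_i^-$ unless $e_i=\widehat D(X_i)$. Almost surely there are at most $\alpha$ such exact fits, because the errors have conditional densities on $(-1,1)$.

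Off that event, $\sum_i|I_i-I_i^-|\le n_j\tau+\#\{i:e_i\le1\}$, and the right side has second moment $O(T^2)$. For large $C_1$, it follows that

$$\mathsf E\sum_{i\in\text{bin }j}|I_i-I_i^-|\le\alpha+1.$$

The function $D^{-i}$ is independent of $(X_i,e_i)$. By Lemma 5.2(ii) with $n'=n_j-1$, its truncation is inactive except with probability $\exp(-C_1d)$. A2 and the orthogonality of $w$ to the polynomials therefore give

$$\mathsf E\{w_i(I_i^--\tau)\}=\tau\,\mathsf E_j(fwz)+O\{\tau r_1^2+\tau\exp(-C_1d)\}.$$

Consequently $|\mathsf ER_j|\le C(1+Tr_1^2)\le Cd^3$.

*Step 3: summation.* Truncate $R_j$ at the bound $Cd^{5/4}T^{1/4}$ from Step 1. This changes its mean by $O(1)$. By Hoeffding's inequality, except with probability $(K+2)\exp(-C_1d)$,

$$\sqrt{\frac dN}\,\Big|\sum_jR_j\Big|\le C\sqrt{\frac dN}\,\big(Kd^3+d^{5/4}T^{1/4}\sqrt{Kd}\big)\le C\Big(\frac{d^7}{Nh^2}\Big)^{1/2}+C\Big(\frac{d^9}{T}\Big)^{1/4}\to0.$$

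By (5.7) and Lemma 5.1,

$$\begin{aligned}
\frac{\sigma}{n_1}\sum_jn_j\mathsf E_j(f\,v^{\mathsf T}Wz)&=\sigma\mathsf E(f\,v^{\mathsf T}Wz)+O(\sigma d^{5/2}r^2)\\
&=v^{\mathsf T}H(\beta-\beta^*)+o(\sigma/\sqrt N).
\end{aligned}$$

Hence $v^{\mathsf T}\{\Gamma-\nabla Q(\beta)\}=o(\sigma/\sqrt N)$, with a deterministic bound that does not depend on $S$, $\beta$ or $v$.

*Step 4: uniformity.* Put $\gamma=\sigma/N$. For each $S$, take a $\gamma/2$-net of the ball of radius $3dh^\alpha$ and a $1/2$-net of the unit sphere of $\mathcal V_S$. There are at most $\exp(Cd)$ triples $(S,\beta,v)$. Choose $C_1$ large and project all gradients on $\mathcal V_S$. With probability tending to one, $\Phi_n$ then has, at every net point, a subgradient within $\eta_n'=o(\sigma/\sqrt N)$ of $\nabla Q$.

Let $\nabla Q(\beta)+\xi$, with $\xi\neq0$, be any subgradient at a point $\beta$ of the smaller ball. Choose a net point $\beta^+$ within $\gamma/2$ of $\beta+\gamma\xi/\|\xi\|$. Monotonicity of subgradients gives

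$$\gamma\|\xi\|/2\le\xi^{\mathsf T}(\beta^+-\beta)\le3\gamma\eta_n'/2+C\gamma^2.$$

Thus $\|\xi\|\le3\eta_n'+C\gamma=:\eta_n$. Integration along segments completes the proof. □

**Proof of Theorem 3.1** Let $H^-$ be the inverse of the quadratic form $H$ on $\mathcal V_A$, extended by zero on the orthogonal complement. The minimizer of $Q$ on $\beta^*+\mathcal V_A$ is

$$\beta^o=\beta^*+H^-V_n.$$

Lemma 5.1 gives $\mathsf E\|\beta^o-\beta^*\|^2\le Cs\sigma^2/N$. In particular, $\|\beta^o-\widetilde\beta\|=o_p(dh^\alpha)$, so $\beta^o$ is feasible in (3.1) with probability tending to one.

For $j\notin A$, put $v_j=\mathbf e_j-\widetilde\beta_j\beta^*\in\mathcal V_{A\cup\{j\}}$, where $\mathbf e_j$ is the $j$th coordinate vector. Each of the quantities $\beta_j^o-\beta_j^*$, $j\in A$, and $v_j^{\mathsf T}\nabla Q(\beta^o)$, $j\notin A$, has the form $u^{\mathsf T}V_n$ for a fixed $2\bar s$-sparse vector $u$ of bounded norm. In the second case, $u=H^-Hv_j-v_j$. Bernstein's inequality gives

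$$\mathsf P(|u^{\mathsf T}V_n|>t\sigma/\sqrt N)\le2\exp\{-c\min(t^2,N/d)\}.$$

Put $c_1=\min(1/2,\kappa/8)$. By (3.2) and a union bound, with probability tending to one,

$$\min_{j\in A}|\beta_j^o|\ge(M-1)\lambda,\qquad \max_{j\notin A}|v_j^{\mathsf T}\nabla Q(\beta^o)|\le c_1\lambda. \tag{5.8}$$

Let $\delta=\check\beta-\beta^o$ and $y=\sum_{j\notin A}\delta_jv_j$. Then $\delta-y\in\mathcal V_A$, so $\delta^{\mathsf T}\nabla Q(\beta^o)=y^{\mathsf T}\nabla Q(\beta^o)$. Compare (3.1) at $\check\beta$ and $\beta^o$, using Lemma 5.3 with $S=A\cup\mathrm{supp}(\check\beta)$. This gives

$$\frac\kappa2\|\delta\|^2-c_1\lambda\|\delta_{A^c}\|_1+\sum_{j\notin A}p_\lambda(|\delta_j|)-\frac{(a+1)\lambda^2}2\#\{j\in A:|\check\beta_j|<a\lambda\}\le\eta_n\|\delta\|.$$

Each index counted in the last term on the left has $|\delta_j|\ge(M-1-a)\lambda$. For large $M$, its contribution is absorbed by $\kappa\delta_j^2/4$. For $j\notin A$, considering $|\delta_j|\le\lambda$ and $|\delta_j|>\lambda$ separately gives $\kappa\delta_j^2/4+p_\lambda(|\delta_j|)\ge c_1\lambda|\delta_j|$. Therefore $\kappa\|\delta\|^2/4\le\eta_n\|\delta\|$, and so

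$$\|\check\beta-\beta^o\|\le4\eta_n/\kappa=o(\sigma/\sqrt N). \tag{5.9}$$

Since $\beta_0=\beta^*/\|\beta^*\|$ and $\|\beta^*\|\ge1$, we have $\|\widehat\beta-\beta_0\|\le2\|\check\beta-\beta^*\|$. The theorem follows. □

**Proof of Theorem 3.2** (a) Keep the preceding notation and put $\beta'=\check\beta-y$. This vector is supported on $A$, and $\|y\|\le3\|\delta_{A^c}\|\le C\eta_n$. Hence it is feasible with probability tending to one.

Since $\eta_n=o(\lambda)$, (5.8) and (5.9) show that the active coordinates of both $\check\beta$ and $\beta'$ exceed $a\lambda$ in absolute value. The other coordinates of $\check\beta$ are smaller than $\lambda$ in absolute value. The penalty at $\check\beta$ thus exceeds that at $\beta'$ by exactly $\lambda\|\delta_{A^c}\|_1$. By Lemma 5.3, (5.8) and (5.9),

$$\Phi_n(\check\beta)-\Phi_n(\beta')\ge-(c_1\lambda+C\eta_n)\|\delta_{A^c}\|_1.$$

As $c_1\le1/2$, minimality of $\check\beta$ forces $\delta_{A^c}=0$.

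(b) We have $\ell^{\mathsf T}\beta_0=\ell^{\mathsf T}\beta^*=0$ and $\|\check\beta\|\to1$. By (5.9),

$$\ell^{\mathsf T}(\widehat\beta-\beta_0)=\ell^{\mathsf T}H^-V_n+o_p(\sigma/\sqrt N).$$

By Lemma 5.1, $H_A-(\sigma/\tau)\Delta_A\to0$ in operator norm. By Lemma 2.1, the projection on $\mathcal V_A$ differs by $o(1)$ from the projection on the vectors supported on $A$ and orthogonal to $\beta_0$. The two quadratic forms have eigenvalues between $c$ and $C$ on these respective spaces. Hence $(H^-)_A-(\tau/\sigma)\Delta_A^+\to0$ in operator norm, and

$$\mathrm{Var}(\ell^{\mathsf T}H^-V_n)=\{1+o(1)\}\frac{\tau(1-\tau)}n\,\ell_A^{\mathsf T}\Delta_A^+\Sigma_A\Delta_A^+\ell_A\asymp\frac{\sigma^2}N.$$

The independent centered summands of $\ell^{\mathsf T}H^-V_n$ are bounded by $C\sigma\sqrt d/N=o(\sigma/\sqrt N)$. Lindeberg's theorem gives the result conditionally on the first sample, and hence unconditionally. □

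**Proof of Theorem 3.3** We compare two mixtures, following the general method of Birgé and Massart (1995) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). The index is changed by a narrow perturbation of the conditional distribution near its quantile. A random link hides the location of that perturbation.

*Step 1: construction.* For part (a), redefine

$$h=N^{-1/2-8k},\quad T=Nh,\quad r=N^{-1/4+2k},\quad \varrho=N^{-1/4+k},\quad \eta=N^{-1/2+k}.$$

Then

$$\sigma rh^{-\alpha}\to0,\qquad Tr^2=N^{-4k},\qquad \varrho/r=\eta/\varrho^2=N^{-k},\qquad T^2\varrho^6=hN^{-2k}. \tag{5.10}$$

Fix an integer $J\ge1/k$ and three smooth, compactly supported functions:

- $\psi$ equals one on $[0,1]$ and vanishes outside $[-1/4,5/4]$.
- $\varphi$ equals one on $[-1,1]$ and is supported in $(-2,2)$.
- $\chi$ equals one near zero, and $\int y^l\chi(y)\,\mathrm dy=0$ for $0\le l<J$.

The moment conditions can be met by modifying $\chi$ away from zero. They imply $\int y^l\chi'(y)\,\mathrm dy=0$ for $0\le l\le J$.

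Let the $\theta_j$ be independent with density $\pi(\theta)=r^{-1}\pi_1(\theta/r)$, where $\pi_1$ is a smooth density on $R$ supported in $[-1,1]$. Put

$$\xi_\theta(u)=\sum_j\theta_j\psi(u/h-j),\qquad m_\theta(u)=u+\sigma\xi_\theta(u),$$

$$D_\theta(x)=\{m_\theta(x^{\mathsf T}\beta_1)-m_\theta(x^{\mathsf T}\beta_0)\}/\sigma.$$

By (5.10), $m_\theta$ tends to the identity in $C^\alpha$, uniformly in $\theta$. In particular, $m_\theta\in\mathcal G$ and $|D_\theta|\le2\eta$ for large $n$.

Let $F_0$ be a distribution function with $F_0(t)=\tau+\tau t/2$ on $[-2,2]$. Write $u=x^{\mathsf T}\beta_0$. For a set $\mathcal I$ of integers, give $(Y-u)/\sigma$ the conditional distribution function

$$F_0(t)-\frac\tau2\Big\{\xi_\theta(u)\varphi(t)+I(\lfloor u/h\rfloor\in\mathcal I)\,D_\theta(x)\,\chi\Big(\frac{t-\xi_\theta(u)}{\varrho}\Big)\Big\}. \tag{5.11}$$

Its density on $[-2,2]$ is $(\tau/2)(1+\mathsf a+\mathsf b)$, where

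$$\mathsf a=-\xi_\theta(u)\varphi'(t),\qquad \mathsf b=-I(\lfloor u/h\rfloor\in\mathcal I)\frac{D_\theta(x)}\varrho\chi'\Big(\frac{t-\xi_\theta(u)}\varrho\Big).$$

Both functions have mean zero under the uniform law on $[-2,2]$. Moreover,

$$|\mathsf a|+|\mathsf b|\le Cr,\qquad \int \mathsf b^2\,\mathrm dt\le C\varrho^3,\qquad |\partial_t(\mathsf a+\mathsf b)|\le C(r+\eta/\varrho^2)\to0. \tag{5.12}$$

*Step 2: the assumptions.* If $\mathcal I$ is empty, (5.11) equals $\tau$ at $t=\xi_\theta(u)$. The conditional quantile of $Y$ is then $m_\theta(x^{\mathsf T}\beta_0)$. If $\mathcal I$ contains all integers, (5.11) equals $\tau$ at $t=\xi_\theta(u)+D_\theta(x)$, because $\eta/\varrho\to0$. The quantile is then $m_\theta(x^{\mathsf T}\beta_1)$. In both cases, (5.12) gives A2, and $f(0|x)=1/2$.

Let $\beta$ be the index vector of either model. The index $U=X^{\mathsf T}\beta$ is uniform on $[-1,1]$, and $\mu(U)=\beta U$. For a unit vector $v\perp\beta$, we have $\mathrm{Var}(v^{\mathsf T}X|U)=(1-U^2)/2$. This verifies A1, A3 and the first part of A4.

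For a unit vector $\beta'\ne\pm\beta$, take a unit vector $v\perp\beta'$ in the span of $\beta$ and $\beta'$. For every $g\in\mathcal G$,

$$\big|\mathsf E\big(v^{\mathsf T}X\{m_\theta(U)-g(X^{\mathsf T}\beta')\}\big)\big|=|v^{\mathsf T}\beta|\,\mathsf E\{Um_\theta(U)\}\ge c\min_\pm\|\beta'\pm\beta\|.$$

The Cauchy–Schwarz inequality gives the second part of A4. It remains to show that the total variation distance between the two mixtures over $\theta$ tends to zero.

*Step 3: independent blocks.* Change $\mathcal I$ in two stages, first from the empty set to the even integers and then to all integers. It suffices to treat one stage. Condition on the $\theta_j$ whose parity is not being added at that stage.

Let $t_i=(Y_i-X_i^{\mathsf T}\beta_0)/\sigma$. Under every law (5.11), the event $|t_i|\le2$ has conditional probability $2\tau$, and the laws agree outside it. We may therefore condition on all $X_i$ and on the set of observations with $|t_i|\le2$, and discard the others.

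For each $j$ of the parity being added, form the block $j-1/2\le u/h<j+3/2$. Since $\|\beta_1-\beta_0\|=o(h)$, the data in this block depend on only one unconditioned parameter, $\theta_j$. The $O(1/h)$ blocks are thus independent under both mixtures. With probability tending to one, each contains at most $CT$ retained observations.

*Step 4: one block.* Write $\theta$ for $\theta_j$. Relative to the product uniform law $\mathsf Q$, the two mixture densities are

$$\mathcal L_l=\int\pi(\theta)\prod_i(1+\mathsf a_i+\mathsf b_{l,i})\,\mathrm d\theta,\qquad l=0,1.$$

Expand $\mathcal L_1-\mathcal L_0=\sum_E\mathcal D_E$ over the nonempty sets $E$ of observations in the block, where

$$\mathcal D_E=\int\pi(\theta)\Big\{\prod_{i\in E}(\mathsf a_i+\mathsf b_{1,i})-\prod_{i\in E}(\mathsf a_i+\mathsf b_{0,i})\Big\}\mathrm d\theta.$$

These terms are orthogonal in $L_2(\mathsf Q)$, since every factor has mean zero.

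Let $q=|E|$ and expand the two products. The terms with no factor $\mathsf b$ cancel. By (5.12) and Minkowski's inequality, the terms with at least two such factors have total norm at most $C^qr^{q-2}\varrho^3$.

The remaining terms contain one factor $\mathsf b_{1,i}-\mathsf b_{0,i}$. This factor vanishes unless $\lfloor u_i/h\rfloor=j$. In that case $\xi_\theta(u_i)$ equals $\theta$ plus a constant. The term therefore has the form

$$-\int\Psi(t'-\varrho y)\chi'(y)\,\mathrm dy,\qquad \Psi(\theta)=\pi(\theta)D_\theta(X_i)\prod_{i'\in E\setminus\{i\}}\mathsf a_{i'},$$

where $t'$ does not depend on $\theta$.

The factors $D_\theta(X_i)$ and $\mathsf a_{i'}$ are affine in $\theta$, and are bounded on $[-r,r]$ by $2\eta$ and $Cr$ respectively. Hence

$$\|\Psi^{(J)}\|_\infty\le C^q\eta\,r^{q-2-J}\le C^qr^{q-J}.$$

Taylor's formula and the vanishing moments of $\chi'$ bound the term by $C^qr^q(\varrho/r)^J$. There are at most $q$ such terms for each $E$, and at most $(CT)^q/q!$ sets of size $q$. Since $Tr^2\le1$, (5.10) gives

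$$\|\mathcal L_1-\mathcal L_0\|_{L_2(\mathsf Q)}^2\le C\{(\varrho/r)^{2J}+T^2\varrho^6\}=o(h). \tag{5.13}$$

By Jensen's inequality,

$$\log\mathcal L_0\ge\sum_i\int\pi(\theta)\log(1+\mathsf a_i+\mathsf b_{0,i})\,\mathrm d\theta.$$

Under $\mathsf Q$, the summands are independent, are bounded by $Cr$, and have means at least $-Cr^2$. Hoeffding's inequality gives $\mathsf Q(\mathcal L_0<1/2)\le\exp(-cN^{4k})$. Splitting the integral on this event and using (5.13),

$$\int(\sqrt{\mathcal L_1}-\sqrt{\mathcal L_0})^2\mathrm d\mathsf Q\le2\|\mathcal L_1-\mathcal L_0\|_{L_2(\mathsf Q)}^2+\|\mathcal L_1-\mathcal L_0\|_{L_2(\mathsf Q)}\mathsf Q(\mathcal L_0<1/2)^{1/2}=o(h).$$

The bound is uniform over the blocks and the conditioned values. Squared Hellinger distance is subadditive over independent blocks, so the total variation distance tends to zero at each of the two stages. This proves (a).

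*Step 5: part (b).* Here $\sigma\to\infty$. Give $Y/\sigma$ the conditional distribution function

$$F_0(t)-\frac{\tau\,x^{\mathsf T}\beta}{2\sigma}\varphi(t).$$

The conditional quantile of $Y$ is $x^{\mathsf T}\beta$, and the model belongs to $\mathcal M_n(\beta)$ as in Step 2. The squared Hellinger distance between the samples generated by $\beta_0$ and $\beta_1$ is at most $CN\|\beta_1-\beta_0\|^2/\sigma^2$. For two fixed, distinct and sufficiently close directions, the total variation distance therefore stays below $1/2$. No estimator can be consistent at both. □
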